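# Limits of Jacobian Regularization for Learning Maximally Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** To make a denoiser $\widetilde J$ on $\mathbb R^K$ behave as the resolvent of a maximally monotone operator, one often penalizes the spectral norm of the Jacobian of $Q=2\widetilde J-\mathrm{Id}$ at random points. We ask whether a network that almost always passes this check must be close, on average, to a resolvent. In high dimension the answer is negative, even for standard Gaussian inputs. For every sufficiently large $K$, we construct a $3/2$-Lipschitzian ReLU network $Q$ with bounded depth and $O(K)$ weights. Its Jacobian norm is at most $1-c$ outside a set of Gaussian measure $e^{-cK}$, yet its Gaussian $L^2$ distance to every nonexpansive operator is at least $c\sqrt K$. Here $c>0$ is a small absolute constant, so the error per pixel does not vanish. For a suitable strongly convex least squares problem, the associated plug-and-play iteration has two distant attracting fixed points. A variant, which is no longer a sparse network, handles any prescribed sampling law. Finally, for $2$-Lipschitzian operators with $M\le K$ outputs, $M$ large, and a small fixed error per output, we show that the critical Gaussian probability of violation is $e^{-\Theta(M)}$, whatever $K$.

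## 1. Introduction

Many image recovery methods define their output through an inclusion
$$0\in\nabla f(x)+A(x),\tag{1.1}$$
where $f$ is a smooth convex data fit term on $\mathbb R^K$ and $A$ is a maximally monotone operator (MMO). Splitting algorithms use $A$ through its resolvent. The resolvents of MMOs are exactly the mappings $(\mathrm{Id}+Q)/2$ with $Q$ nonexpansive [3].

Pesquet, Repetti, Terris, and Wiaux [20] proposed to learn such a resolvent as a denoising neural network (NN) $\widetilde J$, and to insert it in a plug-and-play (PnP) algorithm. The operator $Q=2\widetilde J-\mathrm{Id}$ should then satisfy $\|\nabla Q\|\le1$ everywhere. Since this cannot be checked, they add to the training loss a multiple of
$$\max\{\|\nabla Q(\widetilde x)\|^2,1-\varepsilon\},\qquad \widetilde x=\varrho\,\overline x+(1-\varrho)\widetilde J(y),\tag{1.2}$$
where $\overline x$ is a clean image, $y$ is a noisy version of it, and $\varrho\in[0,1]$ is random. Similar penalties are used to learn proximal denoisers [14] and monotone networks [4].

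It is well understood that such penalties act only near the sampled points [22], so exact nonexpansiveness cannot be expected. Exact guarantees come from constrained parametrizations, several of which are now known to be universal [8, 12, 19]. For (1.2), the realistic hope is an average one: a network that rarely violates the Jacobian constraint should be close to a nonexpansive operator on typical inputs. Data made of separated clusters are an obvious obstacle. We therefore study this question for the standard Gaussian distribution, which has no bottleneck.

Earlier results favor a positive answer. In fixed dimension, Müller's truncation theorem [18] turns Jacobians that approach a compact convex set in $L^1$ into Jacobians that approach it uniformly. For scalar functions, the setting of the gradient penalty in generative adversarial networks [13], optimal transport provides quantitative tools [15, 23]. A dimension-free local-to-global inequality also holds for coordinatewise monotone scalar functions on the cube [10]. In the other direction, Ciosmak [9] showed that the mass balance property underlying the scalar theory fails for vector-valued mappings. The negative results closest in spirit to ours are the exponential lower bounds for segment and convex hull tests of convexity of sets [5, 21]. None of these works determines what a Jacobian penalty guarantees at a fixed error per pixel as the dimension grows.

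We answer this question through two contributions. The first is a small ReLU network that violates the Jacobian constraint with Gaussian probability at most $e^{-cK}$, but lies at distance $c\sqrt K$ from all nonexpansive operators (Theorem 3.1). For operators with a bounded Lipschitz constant, no larger order of distance is possible. A modification covers an arbitrary sampling law, including the network-dependent points in (1.2) (Theorem 3.3). The second is a converse, which shows that the exponential rate has the right order and is governed by the number of outputs (Theorem 4.2). This separates the scalar gradient penalty from its vector-valued extension.

The examples are asymptotic, and their constants are small and not optimized. In particular, they cover (1.2) only for margins $\varepsilon\le c$, well below the value $0.05$ used in [20]. They are not convolutional on the pixel grid, and we do not claim that training produces them.

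Section 2 constructs a network that is monotone around almost every point but far from monotone. Section 3 draws the consequences for PnP algorithms and for training. Section 4 discusses sharpness, and Section 5 concludes.

**Notation.** We write $\langle\cdot\mid\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and spectral norms, and $B(x,r)$ for a closed ball. Given two points $x,x'$ and a mapping $\phi$, we set $\Delta x=x-x'$ and $\Delta\phi=\phi(x)-\phi(x')$. The projection of $\mathbb R$ onto $[-1,1]$ is denoted by $\operatorname{clip}$. Piecewise affine mappings are continuous and have finitely many pieces. Each of them is computed by a ReLU network [2].

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^K$, and let $X\sim\gamma$. For $Q\colon\mathbb R^K\to\mathbb R^M$, respectively square integrable and Lipschitzian, set
$$\operatorname{dist}(Q)=\inf_{N\text{ nonexpansive}}\|Q-N\|_{L^2(\gamma)},\qquad \delta(Q)=\gamma\{\|\nabla Q\|>1\}.$$
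The letters $c,C,K_0$ denote positive absolute constants, which may change from one statement to the next. We use Kirszbraun's extension theorem, the inequalities of Hoeffding and McDiarmid, Gaussian concentration, and the Gaussian Poincaré inequality [7].

## 2. A network that is only locally monotone

We will pair $X$ with another standard Gaussian vector $X^*$. The network will be monotone around each of them, but not between them. This is possible because the segment $[X,X^*]$ crosses a region of very small measure, as a ruling of a hyperboloid crosses its waist.

### 2.1. A monotone operator with twisted segments

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. For $\zeta=(t,z)\in\mathbb R\times\mathbb C^d$, define
$$y=\frac z{1+\mathrm it},\qquad V(\zeta)=\big(t\|y\|^2,(1-\mathrm it)y\big),\qquad\zeta^*=\big(-t,(1-\mathrm it)y\big).\tag{2.1}$$
The points $\zeta$ and $\zeta^*$ have the same norm and the same vector $y$.

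**Lemma 2.1.**

(i) *For all $\zeta,\zeta'$, we have $\langle\Delta V\mid\Delta\zeta\rangle=(1-tt')\|y-y'\|^2$.*

(ii) *There exist an operator $W$ and a real function $\ell$ on $\mathbb R\times\mathbb C^d$, with Lipschitz constants bounded independently of $d$, such that $W=V$ and $\ell=\|y\|^2/2$ on $B(0,1/4)$, and*
$$(\forall\zeta,\zeta')\qquad\langle\Delta W\mid\Delta\zeta\rangle\ge|\Delta\ell|^2.\tag{2.2}$$

*Proof.* (i): Since $z=(1+\mathrm it)y$, the components in $\mathbb C^d$ contribute
$$(1-t^2)\|y\|^2+(1-t'^2)\|y'\|^2-2(1-tt')\langle y\mid y'\rangle.$$
The real components contribute $(t^2-tt')\|y\|^2+(t'^2-tt')\|y'\|^2$. Adding the two gives the identity.

(ii): Let $\chi(\zeta)=\min\{1,(2-2\|\zeta\|)_+\}$ and $\ell=\chi\|y\|^2/2$. On the unit ball, $V$, $\|y\|^2$, and their derivatives are bounded independently of $d$. Thus $\chi V$ and $\ell$ are $C_0$-Lipschitzian for an absolute constant $C_0$. Set
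$$W=\chi V+2(C_0+C_0^2)\big(\mathrm{Id}-\operatorname{proj}_{B(0,1/4)}\big).$$
We claim that, for almost every $\zeta$ and every $h$,
$$\langle\nabla W(\zeta)h\mid h\rangle\ge\langle\nabla\ell(\zeta)\mid h\rangle^2.\tag{2.3}$$

On $B(0,1/2)$, we have $\chi=1$, $1-tt'\ge3/4$, and $|\Delta\ell|\le\|\Delta y\|/2$. There, (2.3) follows from (i) and the monotonicity of $\mathrm{Id}-\operatorname{proj}_{B(0,1/4)}$. Outside this ball, the Jacobian of the latter operator is symmetric with eigenvalues at least $1/2$. The left-hand side of (2.3) is then at least $C_0^2\|h\|^2$, which proves the claim.

Integrating (2.3) along segments and using Jensen's inequality gives (2.2) for almost every pair, hence for all pairs by continuity. ∎

### 2.2. An elementary block

The next block computes the sign of a product of two inputs. Its monotonicity controls every change in this sign, while reversing both inputs costs almost nothing.

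**Proposition 2.2.** *Let $\theta\in\,]0,1[$. There exist $d\ge1$, piecewise affine mappings $v\colon\mathbb R^{2+4d}\to\mathbb R^{2+4d}$ and $b\colon\mathbb R^{2+4d}\to[-1,1]$, and orthogonal matrices $O(s)\in\mathbb R^{4d\times4d}$ depending continuously on $s\in\mathbb R^2$, such that*

(i) *$\langle\Delta v\mid\Delta\xi\rangle\ge|\Delta b|^2$ for all $\xi,\xi'$.*

*Moreover, if $\xi=(s,w)$ is standard Gaussian and $\xi^*=(-s,O(s)w)$, then*

(ii) *$\mathsf P\big(b(\xi)\ne\operatorname{sign}(s_1s_2)\big)\le\theta$;*

(iii) *$\mathsf E\langle v(\xi)-v(\xi^*)\mid\xi-\xi^*\rangle\le\theta$.*

*Proof.* Let $\rho$ be a large integer and let $d=\rho^6$. Write $w=(w_+,w_-)\in\mathbb C^d\times\mathbb C^d$ and define
$$a_\pm=\frac{s_1\pm s_2}{\sqrt2},\qquad P_\pm\xi=\Big(\frac{a_\pm}\rho,\frac{w_\pm}{8\sqrt{2d}}\Big).$$
Let $O(s)$ multiply $w_\pm$ by $(1-\mathrm ia_\pm/\rho)/(1+\mathrm ia_\pm/\rho)$. Then $P_\pm\xi^*=(P_\pm\xi)^*$ in the sense of (2.1). Set
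$$v_0=2\rho^6\sum_\pm P_\pm^\top\circ W\circ P_\pm,\qquad\beta=\rho^3(\ell\circ P_--\ell\circ P_+).$$
By (2.2), $\langle\Delta v_0\mid\Delta\xi\rangle\ge|\Delta\beta|^2$.

The function $\|P_\pm\xi\|$ is $\rho^{-1}$-Lipschitzian, and its mean is at most $(\rho^{-2}+1/64)^{1/2}$. Hence both points $P_\pm\xi$ lie in $B(0,1/4)$, except on an event of probability $e^{-\Omega(\rho^2)}$. When they do, Lemma 2.1(i) gives
$$\langle v_0(\xi)-v_0(\xi^*)\mid\xi-\xi^*\rangle=0.$$
The $L^2$ norm of this inner product is $O(\rho^6)$. By the Cauchy–Schwarz inequality, its expectation tends to $0$ as $\rho\to+\infty$.

Let $O_{\mathsf P}$ denote an order of magnitude in probability. Since $\|w_\pm\|^2/(2d)=1+O_{\mathsf P}(\rho^{-3})$, outside the same exceptional event we have
$$\ell(P_\pm\xi)=\frac1{128}\,\frac{\|w_\pm\|^2/(2d)}{1+a_\pm^2/\rho^2}=\frac1{128}\Big(1-\frac{a_\pm^2}{\rho^2}\Big)+O_{\mathsf P}(\rho^{-3}).$$
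Thus $\beta(\xi)=\rho s_1s_2/64+O_{\mathsf P}(1)$, and $\mathsf P(\operatorname{sign}(s_1s_2)\beta(\xi)>1)\to1$.

Fix $\rho$ so that this probability exceeds $1-\theta$ and the above expectation is less than $\theta/2$. Choose $\mu>0$ with $\mu\,\mathsf E\|\xi-\xi^*\|^2<\theta/2$. Lemma A.1 gives uniformly Lipschitzian piecewise affine pairs $(v_k,\beta_k)$ that converge pointwise to $(v_0+\mu\,\mathrm{Id},\beta)$ and satisfy $\langle\Delta v_k\mid\Delta\xi\rangle\ge|\Delta\beta_k|^2$. By Fatou's lemma and dominated convergence, $v=v_k$ and $b=\operatorname{clip}\circ\beta_k$ have the three properties when $k$ is large. ∎

### 2.3. Main construction

We now place one block on each edge of an expander graph. Each vertex recovers the sign of its own input from a vote among its neighbors. The use of expansion to control such votes is borrowed from the decoding of expander codes [24].

**Theorem 2.3.** *For every $K\ge K_0$, there exist a $C$-Lipschitzian ReLU network $F\colon\mathbb R^K\to\mathbb R^K$ with depth at most $C$ and at most $CK$ nonzero weights, a closed set $G$ with $\gamma(G)\ge1-e^{-cK}$, and a pair $(X,X^*)$ of standard Gaussian vectors such that:*

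(i) *for every $x_0\in G$ and all $x,x'\in B(x_0,c\sqrt K)$, we have $\langle\Delta F\mid\Delta x\rangle\ge c\|\Delta x\|^2$;*

(ii) *$\mathsf E\langle F(X)-F(X^*)\mid X-X^*\rangle\le-cK$.*

*Proof.* **Construction.** Let $D=10^4$, apply Proposition 2.2 with $\theta=10^{-8}$, and set $n=\lfloor K/(1+2Dd)\rfloor$. By Friedman's theorem [6, 11], for every large $n$ there is a simple $D$-regular graph on $\{1,\dots,n\}$ whose adjacency eigenvalues, apart from the first, have modulus at most $2\sqrt{D-1}+1$. Its adjacency matrix divided by $D$, denoted by $\Gamma$, satisfies
$$\|\Gamma-n^{-1}\mathbf 1\mathbf 1^\top\|\le1/32.\tag{2.4}$$

Split $x\in\mathbb R^K$ into $t\in\mathbb R^n$, one vector $w_e\in\mathbb R^{4d}$ for each edge $e$, and unused coordinates. For $e=\{j,k\}$ with $j<k$, let $\Pi_ex=(t_j,t_k,w_e)$ and $b_e=b(\Pi_ex)$. Write $\mathbf b=(b_e)_e$.

Define $p\odot q=(|p+q|-|p-q|)/2$. This operation is $1$-Lipschitzian in each argument, and $(\pm1)\odot q=\pm\operatorname{clip}(q)$. Set
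$$u_j(x)=\frac4D\sum_{k\sim j}b_{\{j,k\}}\odot t_k,\qquad\Psi_j=\operatorname{clip}\circ u_j,$$
$$F_0(x)=\sum_e\Pi_e^\top v(\Pi_ex)+\big(t-2\Psi(x),0\big),\qquad F=F_0+\frac n{8K}\,\mathrm{Id}.$$
The mappings $v$ and $b$ are fixed, and each coordinate enters at most $D$ blocks. Hence $F$ has the stated depth and size. Since $\sum_e\Pi_e^\top\Pi_e\preceq D\,\mathrm{Id}$, the Lipschitz constants of $F$ and $u=(u_j)_j$ are bounded by absolute constants.

**The set $G$.** If $b_{\{j,k\}}=\operatorname{sign}(t_jt_k)$ for all $k\sim j$, then
$$u_j=\operatorname{sign}(t_j)\,\frac4D\sum_{k\sim j}\min\{|t_k|,1\}.$$
For Gaussian inputs, $\mathsf E\min\{|t_k|,1\}>0.6$. Proposition 2.2(ii) and Hoeffding's inequality yield
$$\mathsf P\big(\operatorname{sign}(t_j)u_j(X)<2\big)\le D\theta+e^{-D/50}\le2^{-13}.\tag{2.5}$$
Let $G$ be the closed set of points at which at most $2^{-12}n$ indices satisfy $|u_j|<2$. Changing one variable $t_k$ or one block $w_e$ changes the number of such indices by at most $D+1$. McDiarmid's inequality therefore gives $\gamma(G)\ge1-e^{-\Omega(n)}$.

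(i): Let $x_0\in G$ and $x,x'\in B(x_0,c\sqrt K)$. For $c$ small enough, $\|u(x)-u(x_0)\|^2\le2^{-12}n$, and likewise for $x'$. Thus, outside a set $S$ of at most $3\cdot2^{-12}n\le2^{-10}n$ indices, we have $|u_j(x_0)|\ge2$ and both $u_j(x)$ and $u_j(x')$ are within $1$ of $u_j(x_0)$. For these indices, $\Delta\Psi_j=0$. For $j\in S$, we use
$$|\Delta\Psi_j|\le\frac4D\sum_{k\sim j}\big(|\Delta b_{\{j,k\}}|+|\Delta t_k|\big).$$
By (2.4), the rows of $\Gamma$ indexed by $S$ form a matrix of norm at most $1/32+\sqrt{|S|/n}\le1/16$. Applying the Cauchy–Schwarz inequality to the edge terms, we obtain
$$\|\Delta\Psi\|\le4\sqrt{2/D}\,\|\Delta\mathbf b\|+\tfrac14\|\Delta t\|\le\tfrac14\big(\|\Delta\mathbf b\|+\|\Delta t\|\big).$$
Proposition 2.2(i) now gives
$$\begin{aligned}\langle\Delta F_0\mid\Delta x\rangle&\ge\|\Delta\mathbf b\|^2+\|\Delta t\|^2-2\|\Delta\Psi\|\,\|\Delta t\|\\&\ge\|\Delta\mathbf b\|^2+\tfrac12\|\Delta t\|^2-\tfrac12\|\Delta\mathbf b\|\,\|\Delta t\|\ge0.\end{aligned}$$
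Since $n/(8K)$ is bounded below by an absolute constant, (i) follows.

(ii): Obtain $X^*$ from $X$ by replacing $t$ with $-t$ and each $w_e$ with $O(t_j,t_k)w_e$. Conditioning on $t$ shows that $X^*\sim\gamma$. By (2.5) and the Cauchy–Schwarz inequality,
$$\mathsf E\,t_j\Psi_j(X)\ge\sqrt{2/\pi}-2\cdot2^{-13/2}>3/4.$$
Using Proposition 2.2(iii) and the equality of the laws of $X$ and $X^*$, we get
$$\mathsf E\langle F_0(X)-F_0(X^*)\mid X-X^*\rangle\le\frac{\theta Dn}2+4n-8\,\mathsf E\langle\Psi(X)\mid t\rangle\le-n.$$
Finally, $\mathsf E\|X-X^*\|^2\le4K$, so the same expression for $F$ is at most $-n/2$. ∎

**Remark 2.4.** By (ii) and the Cauchy–Schwarz inequality, $\|F-A\|_{L^2(\gamma)}\ge c\sqrt K/4$ for every monotone $A\colon\mathbb R^K\to\mathbb R^K$. The example thus also applies to penalties on the smallest eigenvalue of the symmetrized Jacobian [4].

## 3. Consequences for plug-and-play methods

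### 3.1. Residual denoisers and the forward-backward algorithm

We first turn $F$ into a network with a global skip connection.

**Theorem 3.1.** *For every $K\ge K_0$, there exist a ReLU network $\widetilde J$ on $\mathbb R^K$, with depth at most $C$ and at most $CK$ nonzero weights, and a closed set $G$ with $\gamma(G)\ge1-e^{-cK}$, such that $Q=2\widetilde J-\mathrm{Id}$ has the following properties.*

(i) *$Q$ is $3/2$-Lipschitzian on $\mathbb R^K$.*

(ii) *For every $x_0\in G$, $Q$ is $(1-c)$-Lipschitzian on $B(x_0,c\sqrt K)$.*

(iii) *$\operatorname{dist}(Q)\ge2\operatorname{dist}(\widetilde J)\ge c\sqrt K$.*

*Proof.* Take $F,G,X^*$ from Theorem 2.3, and call its constants $c_1$ and $C_1$. We may assume that $C_1\ge2c_1$. Let $\tau=c_1/(2C_1^2)$ and $\widetilde J=\mathrm{Id}-\tau F$. Then $Q=\mathrm{Id}-2\tau F$ satisfies (i). On the balls of Theorem 2.3(i),
$$\|\Delta Q\|^2\le(1-4\tau c_1+4\tau^2C_1^2)\|\Delta x\|^2=(1-c_1^2/C_1^2)\|\Delta x\|^2,$$
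which gives (ii).

Now take increments between $X$ and $X^*$. Theorem 2.3(ii) gives $\|\Delta\widetilde J\|_{L^2}^2-\|\Delta X\|_{L^2}^2\ge2\tau c_1K$, while the sum of these two norms is at most $5\sqrt K$. For every nonexpansive $N$, the triangle inequality yields
$$2\|\widetilde J-N\|_{L^2(\gamma)}\ge\|\Delta\widetilde J\|_{L^2}-\|\Delta X\|_{L^2}\ge\tfrac25\tau c_1\sqrt K.$$
Moreover, $(\mathrm{Id}+N)/2$ is nonexpansive whenever $N$ is, so $\operatorname{dist}(Q)\ge2\operatorname{dist}(\widetilde J)$. ∎

This defect is visible in the PnP forward-backward iteration with unit stepsize,
$$x_{k+1}=\widetilde J\big(x_k-H^\top(Hx_k-z)\big).\tag{3.1}$$
Suppose that $H$ is invertible and $\|H\|^2<2$. If $\widetilde J$ were a resolvent, this iteration would be a strict contraction with a unique fixed point.

**Corollary 3.2.** *For $K\ge K_0$ and the network of Theorem 3.1, there exist an invertible matrix $H$ with $\|H\|^2<2$ and a vector $z$ such that (3.1) has two fixed points at distance at least $c\sqrt K$. Each attracts the ball of radius $c\sqrt K$ around it. Along every trajectory starting in these balls, $Q$ is $(1-c)$-Lipschitzian near every point at which the network is evaluated.*

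*Proof.* The event that $X\notin G$ or $X^*\notin G$ contributes $o(1)$ to the expectation in Theorem 2.3(ii), by the Cauchy–Schwarz inequality. Hence there are $x,x^*\in G$ with
$$\langle F(x)-F(x^*)\mid x-x^*\rangle\le-c_1K/2.$$
The points $p=\widetilde J(x)$ and $p^*=\widetilde J(x^*)$ then satisfy $\|p-p^*\|^2>\|x-x^*\|^2\ge c_1K/(2C_1)$.

A suitable multiple of an orthogonal reflection gives a symmetric matrix $S$ with $\|S\|<1$ and $S(p-p^*)=x-x^*$. Let $H=(\mathrm{Id}-S)^{1/2}$ and $z=H^{-1}(x-Sp)$. The iteration mapping is
$$q\mapsto\widetilde J\big(x+S(q-p)\big)=\widetilde J\big(x^*+S(q-p^*)\big).$$
It fixes $p$ and $p^*$. By Theorem 3.1(ii), it is a strict contraction of each of the two balls into itself, and the network is evaluated only in the interiors of the balls given there. ∎

### 3.2. Training with other sampling schemes

One might try to repair the penalty by drawing its points from another law. We show that no choice of law suffices.

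**Theorem 3.3.** *Let $K\ge K_0$ and $1\le k\le cK$. Let $Y_1,\dots,Y_k$ be random vectors in $\mathbb R^K$ with any prescribed joint law. There exists a deterministic $2$-Lipschitzian operator $Q$ on $\mathbb R^K$, depending only on this law, such that $\operatorname{dist}(Q)\ge c\sqrt K$ and the following holds with probability at least $1-e^{-cK}$. Every point of*
$$\operatorname{span}\{Y_1,\dots,Y_k,Q(Y_1),\dots,Q(Y_k)\}$$
*has a neighborhood in $\mathbb R^K$ on which $Q$ is $(1-c)$-Lipschitzian.*

*Proof.* We first remove the dependence on the norm of the input, and then apply random rotations.

Take $Q_0$ and $G$ from Theorem 3.1, with constant $a\in\,]0,1[$. Let $q=Q_0-\mathsf EQ_0(X)$ and $s=\mathsf E\|q(X)\|$. The Poincaré inequality gives
$$s^2\le K\big((1-a)^2+\tfrac94e^{-aK}\big),\qquad\operatorname{Var}\|q(X)\|\le\tfrac94.$$
Also, $\|q\|_{L^2(\gamma)}\ge\operatorname{dist}(Q_0)\ge a\sqrt K$. For large $K$, the radius $r=s-a\sqrt K/2$ therefore lies in $]0,(1-a)\sqrt K]$. For unit vectors $\omega$ and for $x\ne0$, define
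$$\phi(\omega)=\frac{\operatorname{proj}_{B(0,r)}q(\sqrt K\omega)}{\sqrt K},\qquad Q_1(x)=(\|x\|-1)_+\,\phi\Big(\frac x{\|x\|}\Big),$$
and set $Q_1(0)=0$. At almost every $x=\|x\|\omega$ with $\|x\|>1$, for $h\perp\omega$ and $\alpha\in\mathbb R$,
$$\nabla Q_1(x)(\alpha\omega+h)=\alpha\phi(\omega)+(1-\|x\|^{-1})\nabla\phi(\omega)h.\tag{3.2}$$
Since $\|\phi\|\le1-a$ and $\phi$ is $3/2$-Lipschitzian, $Q_1$ is $2$-Lipschitzian.

Both $\|X\|-\sqrt K$ and $\|q(X)\|-s$ are bounded in $L^2$ by absolute constants. Hence $\|Q_1-q\|_{L^2(\gamma)}\le a\sqrt K/2+O(1)$, and $\operatorname{dist}(Q_1)\ge a\sqrt K/3$ for large $K$.

Let $\Sigma$ be the compact set of directions $x/\|x\|$ of the points $x\in G$ such that
$$\big|\|x\|-\sqrt K\big|\le a\sqrt K/10,\qquad\|q(x)\|\ge s-a\sqrt K/10.$$
By Gaussian concentration, $\Sigma$ has normalized spherical measure at least $1-e^{-a'K}$, where $a'>0$ is absolute.

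If a unit vector $\omega$ is at distance less than $a/10$ from such a direction, then $\|\sqrt K\omega-x\|<a\sqrt K/5$, and so $\|q(\sqrt K\omega)\|>r$. On this open cap, $\phi$ is thus $(1-a)$-Lipschitzian and has constant norm. The two terms in (3.2) are then orthogonal, and $\|\nabla Q_1\|\le1-a$ almost everywhere on the cone over the cap. Call a point *regular* if $Q_1$ is $(1-a)$-Lipschitzian near it. All points of these cones are regular, and so is the origin.

Let $U$ be a Haar distributed orthogonal matrix, and let $E$ be a subspace of dimension at most $2k$, independent of $U$. The unit sphere of $E$ has an $(a/20)$-net with at most $(60/a)^{2k}$ points. If $U$ maps this net into $\Sigma$, every point of $UE$ is regular. This fails with probability at most
$$(60/a)^{2k}e^{-a'K}\le e^{-a'K/2},\tag{3.3}$$
provided that $k\le cK$ with $c$ small enough.

Finally, let $Q=R\circ Q_1\circ U$, where $R$ is also Haar distributed and $R$, $U$, $Y=(Y_i)_i$ are independent. Choose measurably a $k$-dimensional subspace $L$, depending on $(Y,U)$, that contains all the vectors $Q_1(UY_i)$. Conditionally on $(Y,U)$, the subspace $RL$ is uniformly distributed, so it is independent of $(Y,U)$. Consequently,
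$$E=\operatorname{span}\{Y_1,\dots,Y_k\}+RL$$
is independent of $U$, and it contains the span in the statement. By (3.3) and Fubini's theorem, some realization of $(R,U)$ gives failure probability at most $e^{-a'K/2}$. For this realization, $\operatorname{dist}(Q)=\operatorname{dist}(Q_1)$. ∎

**Remark 3.4.**

(i) Take $(Y_1,Y_2)=(\overline x,y)$. For any training distribution and any $\varepsilon\le c$, with probability at least $1-e^{-cK}$ the penalty (1.2) takes its least possible value wherever it is defined on the whole sampling segment. This concerns fresh samples, so it is not an effect of overfitting.

(ii) On the same event, $Q$ is a strict contraction on the entire span, because a subspace is convex. Penalties on finite differences, or on segments between sampled points as in [13], therefore fail as well.

## 4. Sharpness of the results

### 4.1. Influence of the number of outputs

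For a single output, the gradient penalty is sound in every dimension. The following estimate is a Gaussian version of known bounds on transport densities. It is proved in Appendix B by the methods of [17, 23].

**Proposition 4.1.** *For every Lipschitzian $h\colon\mathbb R^K\to\mathbb R$,*
$$\inf_{g\text{ nonexpansive}}\|h-g\|_{L^1(\gamma)}\le\frac\pi{\sqrt e}\int(\|\nabla h\|-1)_+\,d\gamma.$$

Applying it to many linear combinations of the outputs gives a converse to Theorem 3.1.

**Theorem 4.2.** *For all $K,M\ge1$ and every $2$-Lipschitzian $Q\colon\mathbb R^K\to\mathbb R^M$,*
$$\operatorname{dist}(Q)\le39\sqrt M\,\delta(Q)^{1/(M+4)}.$$

*Proof.* We may assume that $\mathsf EQ(X)=0$. The Poincaré inequality then gives $\operatorname{dist}(Q)\le\|Q\|_{L^2(\gamma)}\le2\sqrt M$. Set $\delta=\delta(Q)$ and $\alpha=3\delta^{1/(M+4)}$. Only the case $0<\alpha<1/3$ needs a proof.

Let $\mathcal U$ be an $\alpha$-net of the unit sphere of $\mathbb R^M$ with at most $(3/\alpha)^M$ points. Since $\pi/\sqrt e<2$, Proposition 4.1 gives, for each $u\in\mathcal U$, a nonexpansive $g_u$ with $\|\langle u\mid Q\rangle-g_u\|_{L^1(\gamma)}\le2\delta$. Let $E$ be the set on which all these differences have modulus at most $\alpha^2$. By Markov's inequality,
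$$1-\gamma(E)\le2\delta(3/\alpha)^M\alpha^{-2}\le\alpha^2.$$

For $x,x'\in E$, we have $(1-\alpha)\|\Delta Q\|\le\|\Delta x\|+2\alpha^2$. Since $(1-3\alpha)(1+2\alpha)\le1-\alpha$, the operator $(1-3\alpha)Q$ is nonexpansive on a maximal $\alpha$-separated subset of $E$. Let $N$ be a nonexpansive extension of this restriction to $\mathbb R^K$.

The function $\psi=(\|(1-3\alpha)Q-N\|-3\alpha)_+$ is $3$-Lipschitzian and vanishes on $E$. Its gradient vanishes almost everywhere on $E$. By the Poincaré and Cauchy–Schwarz inequalities,
$$\mathsf E\psi^2\le9\alpha^2+(\mathsf E\psi)^2\le9\alpha^2+\alpha^2\,\mathsf E\psi^2.$$
Thus $\|\psi\|_{L^2(\gamma)}\le4\alpha$, and $\|Q-N\|_{L^2(\gamma)}\le7\alpha+6\alpha\sqrt M\le13\alpha\sqrt M$. ∎

**Corollary 4.3.** *Let $K\ge M\ge K_0$ and $\epsilon\in\,]0,c]$. Let $\delta^*$ be the infimum of $\delta(Q)$ over all $2$-Lipschitzian $Q\colon\mathbb R^K\to\mathbb R^M$ with $\operatorname{dist}(Q)\ge\epsilon\sqrt M$. Then*
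$$(\epsilon/39)^{M+4}\le\delta^*\le e^{-cM}.$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, apply the operator of Theorem 3.1 to the first $M$ coordinates. The extra coordinates do not reduce its distance, since averaging a nonexpansive operator over them preserves nonexpansiveness and does not increase the error. ∎

### 4.2. Comparison with tests based on function values

By Corollary 4.3 with $M=K$, detecting a small fixed error per pixel takes $e^{\Theta(K)}$ independent Gaussian Jacobian checks in the worst case. This cost is specific to the check. The standard low-degree method (see, e.g., [16]) needs only polynomially many evaluations, although we make no claim about its running time.

**Proposition 4.4.** *Let $K\ge2$ and $\epsilon\in\,]0,1[$. For a $2$-Lipschitzian operator $Q$ on $\mathbb R^K$, one can estimate $\operatorname{dist}(Q)$ within $\epsilon\sqrt K$, with probability at least $9/10$, from $K^{O(1/\epsilon^2)}$ values of $Q$.*

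*Proof.* After one evaluation, we may assume that $Q(0)=0$. Expand $Q=\sum_\alpha q_\alpha h_\alpha$ in the orthonormal Hermite basis, and let $k=\lceil16/\epsilon^2\rceil$. Since
$$\sum_\alpha|\alpha|\,\|q_\alpha\|^2=\mathsf E\|\nabla Q(X)\|_{\mathrm F}^2\le4K,$$
the terms of degree above $k$ have total squared norm at most $\epsilon^2K/4$.

Estimate the other coefficients, of which there are at most $(K+1)^k$, by empirical means over $m$ Gaussian samples. As $\mathsf E\,\|X\|^2h_\alpha(X)^2=K+2|\alpha|$, the expected total squared error is at most $4(K+2k)(K+1)^k/m$. For $m=K^{O(1/\epsilon^2)}$, Markov's inequality gives a polynomial $\widehat Q$ with $\|Q-\widehat Q\|_{L^2(\gamma)}\le\epsilon\sqrt K$, with probability at least $9/10$. Return $\operatorname{dist}(\widehat Q)$. ∎

## 5. Conclusion

We have determined the order of the violation probability below which a Gaussian Jacobian check guarantees closeness to a nonexpansive operator. For $2$-Lipschitzian operators with a large number $M\le K$ of outputs and a small fixed error per output, it is $e^{-\Theta(M)}$. The obstruction already occurs in ReLU networks of linear size and bounded depth. Among Lipschitzian operators, it persists under any prescribed sampling law.

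A guarantee for the training strategy of [20] must therefore use more than the rarity of Jacobian violations. Two questions remain open here: whether a sufficiently large fixed margin in (1.2) gives a dimension-free guarantee, and how much is gained by restricting to convolutional networks with a bounded receptive field.

## Appendix A. Piecewise affine approximation

**Lemma A.1.** *Let $v_0\colon\mathbb R^m\to\mathbb R^m$ and $\beta\colon\mathbb R^m\to\mathbb R$ be Lipschitzian and satisfy $\langle\Delta v_0\mid\Delta\xi\rangle\ge|\Delta\beta|^2$ for all $\xi,\xi'$. For every $\mu>0$, the pair $(v_0+\mu\,\mathrm{Id},\beta)$ is a pointwise limit of uniformly Lipschitzian piecewise affine pairs satisfying the same inequality.*

*Proof.* Let $L>0$ be a Lipschitz constant of $v_0+\mu\,\mathrm{Id}$, and let $\tau=2\mu/L^2$. Expanding squares shows that
$$N=\big(\mathrm{Id}-\tau(v_0+\mu\,\mathrm{Id}),\sqrt{2\tau}\,\beta\big)$$
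is nonexpansive.

We use the usual piecewise affine approximation of such mappings (compare [8]). Mollify $N$ at scale $1/k$, and interpolate the result on a uniform triangulation of $[-k,k]^m$. For a fine enough mesh, the interpolant is $(1+1/k)$-Lipschitzian and its interpolation error is at most $1/k$. Divide it by $1+1/k$ and compose it with the projection onto the cube. This gives nonexpansive piecewise affine mappings $N_k$ converging pointwise to $N$.

Write $N_k=(\mathrm{Id}-\tau v_k,\sqrt{2\tau}\,\beta_k)$. The pairs $(v_k,\beta_k)$ are uniformly Lipschitzian, and expanding $\|\Delta N_k\|^2\le\|\Delta\xi\|^2$ gives $\langle\Delta v_k\mid\Delta\xi\rangle\ge|\Delta\beta_k|^2$. ∎

## Appendix B. Scalar functions: proof of Proposition 4.1

By mollification, we may assume that $h$ is continuously differentiable. Set $\varphi=(\|\nabla h\|-1)_+$. By duality for the distance to a convex subset of $L^1(\gamma)$, the left-hand side of the proposition equals
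$$\sup_{|f|\le1}\Big(\int fh\,d\gamma-\sup_{g\text{ nonexpansive}}\int fg\,d\gamma\Big).$$
Since constants are nonexpansive, it suffices to consider nonzero $f$ with mean zero. Write $\gamma(x)$ for the Gaussian density, and let $\rho_0=f_+\gamma$ and $\rho_1=f_-\gamma$. By Kantorovich duality, the inner supremum is the optimal transport cost $W_1(\rho_0,\rho_1)$.

Fix $p\in\,]1,2]$. We use the following facts [1, Theorems 6.2.4 and 6.2.7, and the proof of Proposition 9.3.9]. There is an optimal map $T$ from $\rho_0$ to $\rho_1$ for the cost $\|x-y\|^p$. Its approximate differential exists $\rho_0$-almost everywhere and is diagonalizable with nonnegative eigenvalues. For $s\in[0,1]$, the map $T_s=(1-s)\mathrm{Id}+sT$ is injective outside a $\rho_0$-null set, and it pushes $\rho_0$ to a density $\rho_s$ satisfying
$$\rho_s(T_sx)\det\nabla T_s(x)=\rho_0(x).$$

The arithmetic-geometric mean inequality gives $\det\nabla T_s\ge(\det\nabla T)^s$. Since $\rho_0,\rho_1\le\gamma$, it follows that
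$$\rho_s(T_sx)\le\gamma(x)^{1-s}\gamma(Tx)^s=\gamma(T_sx)\,e^{-s(1-s)\|Tx-x\|^2/2}.$$
For $a>0$ and $r\ge0$, we have $re^{-ar^2/2}\le(ea)^{-1/2}$. Changing variables by $T_s$ therefore gives, for $s\in\,]0,1[$,
$$\int\varphi(T_sx)\|Tx-x\|\rho_0(x)\,dx\le\frac1{\sqrt{e\,s(1-s)}}\int\varphi\,d\gamma.$$
Now integrate the inequality
$$h(x)-h(Tx)\le\|Tx-x\|\Big(1+\int_0^1\varphi(T_sx)\,ds\Big)$$
against $\rho_0$. This yields
$$\int fh\,d\gamma\le\int\|Tx-x\|\rho_0(x)\,dx+\frac\pi{\sqrt e}\int\varphi\,d\gamma.$$

Let $\pi_1$ be an optimal plan for $W_1(\rho_0,\rho_1)$. Its total mass is at most $1$. By Hölder's inequality and the optimality of $T$, the first term on the right is at most $(\int\|x-y\|^p\,d\pi_1)^{1/p}$. This tends to $W_1(\rho_0,\rho_1)$ as $p\downarrow1$, which completes the proof. ∎
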